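# Routing Subset Collapse: How Many LoRA Combinations Can a Top-$k$ Router Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of low-rank adapters (LoRAs) with constant routing weights, such as ReMix, adapts to its input only by choosing $k$ of its $n$ LoRAs. Its expressive power is commonly credited to the $\binom nk$ possible choices. We determine how many of them a linear top-$k$ router can actually use. Suppose that the input is log-concave and that the router sees $d$ dimensions of it. We prove that, for **every** value of the router parameters, $n(k/\delta)^{O(d)}$ subsets serve all but a $\delta$ fraction of the inputs. This is linear in $n$, even when all $\binom nk$ subsets are reachable. More precisely, for all $d\ge1$ and $2\le k\le n/2$, the largest possible effective number of subsets is
$$\frac nk\Big(1+k\min\Big\{1,\frac{\ln(en/k)}{d}\Big\}\Big)^{\Theta(d)},$$
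with absolute constants in the exponent. It follows that a top-$k$ layer of low routing dimension agrees on most inputs with a top-1 layer that has linearly many experts. We also show that $\Theta(k\ln(n/k))$ is the dimension at which the full combinatorial advantage of top-$k$ over top-1 appears. Selecting one LoRA from each of $k$ groups avoids the collapse.

## 1 Introduction

Mixture-of-LoRAs models keep a pool of $n$ low-rank adapters (Hu et al., 2021) in each layer and activate $k$ of them per input. Qiu et al. (2026) observed that learned routing weights tend to concentrate on one active LoRA. Their method, ReMix, gives all $k$ active LoRAs the same weight and selects them by top-$k$ at inference. The weights then have effective support size exactly $k$.

With constant weights, everything the router contributes lies in *which* subset it selects. Qiu et al. accordingly test whether the selected subsets are diverse, and they explain the benefit of larger $k$ by the growth of $\binom nk$. The same count underlies the theory of fine-grained mixtures of experts (Boix-Adserà & Rigollet, 2025; Su et al., 2026). However, a subset matters only to the extent that inputs are routed to it. We therefore ask for the effective support size of the *distribution of selected subsets*.

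It can be far smaller than $\binom nk$, and no training procedure can change this. For fixed $k$ and fixed routing dimension, a top-$k$ router uses only $O(n)$ subsets on 99% of the inputs from any log-concave distribution. We call this phenomenon *routing subset collapse*. We make four contributions.

- **A bound for every router.** We bound the number of subsets in use, with no assumption on the norms, margins or randomness of the router (Theorem 1).
- **A matching lower bound.** The bound is tight in every regime of $n$, $k$ and $d$, up to absolute constants in the exponent (Theorem 2).
- **The dimension threshold for granularity.** The separation between top-$k$ and top-1 layers was known in dimension $Ck(\ln n)^2$. For linear experts we prove it in dimension $Ck\ln(n/k)$, and we show that this order is optimal (Theorem 5).
- **A simple remedy.** Grouped selection uses $\Omega(n^{\min\{k,d\}})$ subsets for fixed $k$ and $d$, with the same parameter count and the same constant weights (Proposition 6).

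## 2 Motivation: Routing Subset Collapse

Section 2.1 sets up the model, Section 2.2 states the main results, and Section 2.3 extends them to other inputs and to sampled subsets.

### 2.1 Preliminaries: Constant-Weight Mixture of LoRAs

Throughout, $2\le k\le n/2$, and $c,C>0$ denote absolute constants that may change from line to line.

A *router* assigns scores $s(x)=Px+b\in\mathbb R^n$ to an input $x\in\mathbb R^D$. It orders the LoRAs by decreasing score, with ties going to the smaller index. We write $i\succ_x j$ if $i$ comes before $j$, and $S(x)$ for the set of the first $k$ LoRAs. The layer adds
$$F(x):=\omega\sum_{i\in S(x)}B_iA_ix$$
to the output of a frozen matrix. Here $\omega>0$ is a constant and each $B_iA_i\in\mathbb R^{D\times D}$ has rank at most $r$. ReMix at inference is the case $b=0$. A bias amounts to a constant input coordinate.

A random input $X$ is *log-concave* if it has a log-concave density on some affine subspace. Examples are all Gaussians and the uniform distributions on convex bodies. The *routing dimension* is the dimension of the affine hull of the support of $PX$. It is small whenever the router has low rank or the data lie in a low-dimensional subspace.

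We measure the diversity of $S=S(X)$ by its Shannon entropy $H(S)$, in nats, and by
$$\operatorname{ESS}(S):=\frac1{\sum_I\mathbb P[S=I]^2},\qquad N_\delta(S):=\min\big\{|\mathcal F|:\mathbb P[S\in\mathcal F]\ge1-\delta\big\}.$$
Jensen's inequality gives $\operatorname{ESS}(S)\le e^{H(S)}$. By the Cauchy–Schwarz inequality, every family $\mathcal F$ of subsets satisfies
$$\mathbb P[S\in\mathcal F]\le\sqrt{|\mathcal F|/\operatorname{ESS}(S)},\qquad\text{so}\qquad N_\delta(S)\ge(1-\delta)^2\operatorname{ESS}(S).\tag{1}$$

### 2.2 Theoretical Analysis

For an integer $d\ge1$, define
$$\Lambda:=1+k\min\Big\{1,\frac{\ln(en/k)}d\Big\}\le k+1.$$

**Theorem 1** (routing subset collapse). *For every log-concave input, every router of routing dimension at most $d$, and every $0<\delta<1$,*
$$N_\delta(S)\le n\,\Lambda^{6d}\,(240/\delta)^{9d}.$$
*Moreover,*
$$N_\delta(S)\le\frac nk\,\Lambda^{Cd\ln(2/\delta)}\qquad\text{and}\qquad\operatorname{ESS}(S)\le e^{H(S)}\le\frac nk\,\Lambda^{Cd}.$$

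Appendix A.1 gives the proof. The theorem cannot be obtained by counting reachable subsets. Take $d=2k$ and let row $i$ of $P$ be $(i,i^2,\dots,i^{2k})$. For any $k$-subset $I$, the nonconstant coefficients of $-\prod_{j\in I}(t-j)^2$ form an input near which $S=I$. So all $\binom nk$ subsets have positive Gaussian probability, and yet $O_k(n)$ of them carry 99% of it. Placing equal mass at these $\binom nk$ inputs also shows that some assumption on $X$ is necessary.

The proof has three steps. We first choose a random *pivot* LoRA whose rank is about $k$, which splits the input space into at most $n$ convex cells. We then compare a growing random fraction of the other LoRAs with the pivot. Finally, a volume inequality shows that doubling this fraction multiplies a smoothed probability of landing in a tiny cell by at most $\sqrt2$. Only about $k$ LoRAs beat the pivot, so almost nothing happens until the fraction approaches $1/k$. The number of doublings that matter is therefore independent of $n$.

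**Theorem 2** (tightness).

*(a) If $X\sim\mathcal N(0,I_d)$, then some router has $\operatorname{ESS}(S)\ge\frac nk\Lambda^{cd}$.*

*(b) If $X$ has any log-concave density on $\mathbb R^d$, then some router has $N_{1/2}(S)\ge(n\Lambda^d)^c$.*

*(c) Let $X\sim\mathcal N(0,I_d)$, let $b=0$, and let $P$ have i.i.d. centered Gaussian entries. If $0<\varepsilon<1$ and $d\ge1+8\varepsilon^{-2}\ln\binom nk$, then $\mathbb E_P[1/\operatorname{ESS}(S)]\le2\binom nk^{-(1-\varepsilon)}$.*

*(d) Fix $k$ and an even $d$, and let $X$ be uniform on $[0,1]^d$. For arbitrarily small $\delta$, there are $n$ and a router with $N_\delta(S)\ge c_{k,d}\,n\,\delta^{1-d/4}$, where $c_{k,d}>0$.*

Appendix A.2 gives the proof. Theorems 1 and 2(a) show that the maximum of $\operatorname{ESS}(S)$ is $\frac nk\Lambda^{\Theta(d)}$. This law has three regimes.

| Routing dimension | Largest effective number of subsets |
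|---|---|
| $d\le\ln(en/k)$ | $\frac nk\,k^{\Theta(d)}$ |
| $\ln(en/k)\le d\le k\ln(en/k)$ | $\big(1+\frac kd\ln\frac{en}k\big)^{\Theta(d)}$ |
| $d\ge k\ln(en/k)$ | $\binom nk^{\Theta(1)}$ |

By part (b), the largest value of $\ln N_{1/2}(S)$ is the same for all log-concave densities on $\mathbb R^d$, up to a constant factor. By part (c), Gaussian initialization uses almost the full binomial exponent once $d$ is large enough. By part (d), the exponent of $1/\delta$ in Theorem 1 must grow linearly with $d$.

### 2.3 General Inputs and Sampled Subsets

Some noise is enough to extend the entropy bound to any input with finite covariance. The bound also applies during ReMix finetuning, where subsets are sampled.

**Corollary 3** (noisy inputs and sampled subsets). *Suppose that $\operatorname{rank}P\le d$.*

*(a) Let $X=X_0+\sigma Z$, where $X_0$ is any random vector with covariance at most $\nu^2I$, and $Z\sim\mathcal N(0,I)$ is independent of $X_0$. Then*
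$$\operatorname{ESS}(S)\le e^{H(S)}\le\frac nk\,\Lambda^{Cd}\,(1+\nu^2/\sigma^2)^{d/2}.$$

*(b) Let $X$ be log-concave, and let $\widetilde S$ consist of $k$ draws without replacement from $\operatorname{softmax}(PX+b)$. Then the mutual information satisfies $I(X;\widetilde S)\le\ln(n/k)+Cd\ln\Lambda$.*

Appendix A.3 gives the proof. Sampling may visit all $\binom nk$ subsets, but the information that the subset carries about the input obeys the same bound.

## 3 Expressive Power: Top-$k$ versus Top-1

We now compare a top-$k$ layer with a top-1 layer whose experts have rank at most $kr$. The two have the same budget of active LoRA parameters.

**Proposition 4** (exact exchange rate). *Fix a router and an input distribution. For any LoRAs, some top-1 layer with $N_\delta(S)$ experts of rank at most $kr$ equals $F(X)$ with probability at least $1-\delta$. If $X$ has a density on $\mathbb R^D$, then there are rank-one LoRAs for which fewer linear experts do not suffice, whatever rule selects among them.*

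Thus $n(k/\delta)^{O(d)}$ top-1 experts always suffice for log-concave inputs. The next theorem locates the dimension at which the cost rises to nearly $\binom nk$, even if a constant relative error is allowed.

**Theorem 5** (dimension threshold for granularity). *Let $X\sim\mathcal N(0,I_D)$.*

*(a) If $D\le ck\ln(n/k)$, then every top-$k$ layer agrees with probability at least $3/4$ with a top-1 layer that has at most $\binom nk^{0.6}$ experts of rank at most $kr$.*

*(b) If $D\ge Ck\ln(n/k)$, then there is a nonzero top-$k$ layer $F$, with $b=0$ and $r\le C\ln(n/k)$, such that any $N\le\frac1{32}\binom nk^{0.99}$ matrices $M_1,\dots,M_N$ satisfy*
$$\mathbb P\Big[\min_j\|F(X)-M_jX\|^2\ge c\,\mathbb E\|F(X)\|^2\Big]\ge\frac12.$$

Both results are proved in Appendix A.4.

## 4 A Simple Remedy: Grouped Selection

The proof of Theorem 1 uses the fact that all LoRAs compete in one ranking. Suppose instead that $k$ divides $n$, split the pool into $k$ equal groups, and activate the highest-scoring LoRA of each group. This rule has been used for mixtures of experts by Yang et al. (2021), and it resembles product quantization (Jégou et al., 2011).

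**Proposition 6** (grouping avoids the collapse). *Let $X\sim\mathcal N(0,I_d)$ and $a:=\min\{k,d\}$. Some grouped router has $\operatorname{ESS}(S)\ge(n/(4a))^a$. If $d\ge k$, some grouped router has $\operatorname{ESS}(S)=(n/k)^k$.*

Appendix A.5 gives the elementary proof. For fixed $d\ge k$, grouped selection uses order $n^k$ subsets, whereas every global top-$k$ router uses $O(n)$.

## 5 Related Work

Qiu et al. (2026) bound the effective support size of softmax weights for a single input at initialization. We study the selected subset across inputs, for all parameter values.

The closest work is by Boix-Adserà & Rigollet (2025), who also study equal weights. They show that a random router spreads rotationally invariant inputs over a constant fraction of all subsets when $D\ge Ck(\ln n)^2$. They deduce separations for constant, linear and ReLU experts. Theorems 2(c) and 5(b) follow their plan of combining a random router with well-separated experts, and lower the dimension for linear experts. Theorem 1 supplies the converse. Su et al. (2026) count routing regions through tropical geometry, without weighting them by probability. Wong et al. (2026) study low-rank routers and show that a normalized rank-$d$ router realizes at most $(1+2/\eta)^d$ subsets with margin $\eta$. Theorem 1 needs no margin.

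The routing regions form an order-$k$ power diagram, and the score construction in Proposition 4 is classical (Aurenhammer, 1987). For fixed $k$ and $d$, such diagrams have $O(n^{\lceil d/2\rceil})$ cells (Clarkson & Shor, 1989). Linear expected size is known for Voronoi diagrams of uniformly random sites in a ball (Dwyer, 1991). In our setting the sites are arbitrary and only the query is random.

Our random pivot is the sampling idea of Clarkson and Shor. The volume gained by dropping a facet of a polytope was studied by Reisner et al. (2001). Bounding collision probabilities through noise stability is familiar from locality-sensitive hashing (Motwani et al., 2007).

## 6 Conclusion

Constant weights make all $k$ active LoRAs count, but the routing dimension limits how many combinations of them are used. We determined this limit for all $n$, $k$ and $d$, up to absolute constants in the exponent.

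Our constants are large, so the results describe scaling and give no numerical predictions for current models. They matter for large pools with low-rank routers or low-dimensional data, and they place no restriction on the eight-LoRA experiments of Qiu et al. (2026). The sharp constant in the exponent remains open.

## A Theoretical Proofs

Write $\beta:=\ln\binom nk$. Since $n\ge2k$ and $\Lambda\ge1+k/d$,
$$k\ln\frac nk\le\beta\le k\ln\frac{en}k\le2.5\beta,\qquad\Lambda\le1+\frac{2.5\beta}d,\qquad\Lambda^d\ge k+1.\tag{2}$$

### A.1 Proof of Theorem 1

Three lemmata treat the uniform distribution on a convex body. The general case then follows by passing to level sets.

We write $|K|$ for volume. A *halfspace* may be open, closed, empty or all of $\mathbb R^d$, so each set $\{x:i\succ_xj\}$ is a halfspace.

**Lemma 1** (dropping one constraint). *Let $\Omega\subset\mathbb R^d$ be bounded and convex, let $H_1,\dots,H_m$ be halfspaces, and suppose that $K:=\Omega\cap\bigcap_iH_i$ has positive volume. Put*
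$$K_{-j}:=\Omega\cap\bigcap_{i\ne j}H_i,\qquad K^j:=K_{-j}\setminus K,\qquad q_j:=\frac{|K^j|}{|K_{-j}|}.$$
*Then for $0<\theta\le1/d$,*
$$\sum_{j:\,q_j>0}|K^j|\,\big(q_j^{-\theta}-1\big)\le2d\theta\,|K|.$$

*Proof.* Consider only indices with $q_j>0$. For such an index, $\partial H_j$ is a hyperplane through the interior of $K_{-j}$. These hyperplanes are distinct: a repeated halfspace would have $q_j=0$, and two opposite halfspaces would force $|K|=0$.

Let $\ell_j$ be the signed distance to $\partial H_j$, positive inside $H_j$. Let $a_j$ be the $(d-1)$-dimensional volume of the facet $\overline K\cap\partial H_j$. Let $h_j$ be the mean of $\ell_j$ over $K$, which is its value at the centroid. The pyramids from the centroid to these facets lie in $\overline K$ and have disjoint interiors. Hence
$$\sum_ja_jh_j\le d\,|K|.\tag{3}$$

Fix $j$, and put $V(u):=|K_{-j}\cap\{\ell_j\le u\}|/|K_{-j}|$. Then $V(0)=q_j$ and $V'(0)=a_j/|K_{-j}|$. By the Brunn–Minkowski inequality, $V^{1/d}$ is concave on $[0,\infty)$, and hence so is $V^\theta$. Its tangent at $0$ gives
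$$\Big(\frac{V(u)}{q_j}\Big)^\theta-1\le\frac{\theta a_ju}{|K^j|},\qquad u\ge0.$$
Substitute $u=\ell_j(x)$ and average over uniform $x\in K$. The variable $V(\ell_j(x))$ is uniform on $[q_j,1]$. The function $v\mapsto(v/q_j)^\theta-1$ is concave and vanishes at $q_j$, so its mean on this interval is at least half its value at $1$. Therefore
$$|K^j|\,(q_j^{-\theta}-1)\le2\theta a_jh_j.$$
Sum over $j$ and apply (3). ∎

From now on $\theta:=1/(4d)$. For a threshold $v_0>0$, define
$$\phi(v):=\min\{1,(v_0/v)^\theta\},\qquad\phi(0):=1.$$
This function is nonincreasing, equals $1$ on $[0,v_0]$, and satisfies $\phi(qv)\le q^{-\theta}\phi(v)$ for $0<q\le1$.

**Lemma 2** (slow growth of small cells). *Let $\Omega\subset\mathbb R^d$ be bounded and convex, and let $H_1,\dots,H_n$ be halfspaces. For $Q\subseteq[n]$, partition $\Omega$ into $2^{|Q|}$ possibly empty cells according to membership in $H_i$, $i\in Q$. Put*
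$$f(Q):=\sum_{\text{cells }K}|K|\,\phi(|K|).$$
*If $Q_t$ contains each index independently with probability $t\in(0,1]$, then $f([n])\le t^{-1/2}\,\mathbb Ef(Q_t)$.*

*Proof.* Fix $Q$. For a cell $K$ and $j\in Q$, let $K^j$ be the cell with the $j$-th membership reversed, and let $K_{-j}:=K\cup K^j$. Reversal is a bijection of the cells, so
$$f(Q)-f(Q\setminus\{j\})=\sum_K|K^j|\,\big(\phi(|K^j|)-\phi(|K_{-j}|)\big).$$
A term vanishes if $|K|=0$ or $|K^j|=0$. Otherwise, with $q_j=|K^j|/|K_{-j}|$,
$$\phi(|K^j|)-\phi(|K_{-j}|)\le(q_j^{-\theta}-1)\,\phi(|K_{-j}|)\le(q_j^{-\theta}-1)\,\phi(|K|).$$
Sum over $j\in Q$ and apply Lemma 1 to each cell. Since $2d\theta=1/2$,
$$\sum_{j\in Q}\big(f(Q)-f(Q\setminus\{j\})\big)\le\tfrac12f(Q).$$
Let $y(t):=\mathbb Ef(Q_t)$. Differentiating the product measure (the Margulis–Russo formula) gives
$$t\,y'(t)=\mathbb E\sum_{j\in Q_t}\big(f(Q_t)-f(Q_t\setminus\{j\})\big)\le\tfrac12y(t).$$
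Hence $y(t)/\sqrt t$ is nonincreasing on $(0,1]$. ∎

**Lemma 3** (uniform inputs). *If $X$ is uniform on a bounded convex set $\Omega\subset\mathbb R^d$ of positive volume, then every router satisfies $N_\delta(S)\le n\Lambda^{6d}(40/\delta)^{8d}$.*

*Proof.* Rescale so that $|\Omega|=1$. Set
$$y_0:=\frac{\delta^2}{625\Lambda},\qquad v_0:=\frac{y_0^{4d}}n,\qquad t:=\frac{y_0}\Lambda.$$

*Step 1: a random pivot.* Let $R\subseteq[n]$ contain each index independently with probability $p:=1/(k+1)$, independently of $X$. Let $J$ be the first element of $R$ in the order $\succ_X$, and let $T:=\{i:i\succ_XJ\}$. If $R$ is empty, let $J$ be a dummy index that is always last, so that $T=[n]$.

For $0\le\tau\le n$ we have $\mathbb P[|T|\ge\tau\mid X]=(1-p)^\tau$. Thus $|T|$ is independent of $X$, and
$$\mathbb E|T|\le k,\qquad\mathbb P[k\le|T|\le2k]\ge(1-p)^k\big(1-(1-p)^{k+1}\big)\ge\frac1e\Big(1-\frac1e\Big)>\frac15.\tag{4}$$

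Given $R$, the value of $J$ partitions $\Omega$ into at most $n$ convex cells. Let $U_0$ be the cell that contains $X$. By Hölder's inequality, the $(1-\theta)$-th powers of the volumes of these cells sum to at most $n^\theta$. Hence
$$\mathbb E\,\phi(|U_0|)\le(nv_0)^\theta=y_0.\tag{5}$$

*Step 2: comparisons with the pivot.* Draw $Q_t$ as in Lemma 2, independently of $(X,R)$. Cut $U_0$ by the halfspaces $\{x:i\succ_xJ\}$ for $i\in Q_t$, and let $U_t$ be the piece that contains $X$. Define $U_1$ in the same way using all $i\in[n]$. Apply Lemma 2 inside each pivot cell, sum over these cells, and average over $R$. This gives
$$\mathbb E\,\phi(|U_1|)\le t^{-1/2}\,\mathbb E\,\phi(|U_t|).\tag{6}$$

*Step 3: few comparisons have little effect.* Let $\mathcal E$ be the event $|U_t|<e^{-4d}|U_0|$. Given $(R,J,Q_t)$, the input is uniform on $U_0$, and the pieces of $U_0$ are labelled by the value of $T\cap Q_t$. We bound $\mathbb P[\mathcal E]$ in two ways.

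First, put $u_i:=\mathbb P[i\in T]$, so that $\sum_iu_i\le k$. A bit with mean $u$ has entropy at most $u\ln(e/u)$, and this function is concave and increasing on $[0,1]$. Since $Q_t$ is independent of $T$,
$$\mathbb E\ln\frac{|U_0|}{|U_t|}=H(T\cap Q_t\mid R,J,Q_t)\le H(T\cap Q_t\mid Q_t)\le t\sum_iu_i\ln\frac e{u_i}\le tk\ln\frac{en}k.$$
Markov's inequality gives $\mathbb P[\mathcal E]\le tk\ln(en/k)/(4d)$.

Second, condition on $(R,J,Q_t)$. The piece labelled $\emptyset$ contributes to $\mathcal E$ only if its conditional probability is below $e^{-4d}<1/2$. It is then less likely than the other pieces together. Therefore $\mathbb P[\mathcal E]\le2\,\mathbb P[T\cap Q_t\ne\emptyset]\le2tk$.

The two bounds imply $\mathbb P[\mathcal E]\le2t\Lambda=2y_0$. Outside $\mathcal E$ we have $\phi(|U_t|)\le e\,\phi(|U_0|)$, and $\phi\le1$ everywhere. So (5) gives $\mathbb E\,\phi(|U_t|)\le(e+2)y_0\le5y_0$, and (6) gives
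$$\mathbb E\,\phi(|U_1|)\le5\sqrt{\Lambda y_0}=\delta/5.\tag{7}$$

*Step 4: from the pivot to the selected subset.* For $\tau<n$, let $W_\tau(x)$ consist of the points of $\Omega$ that have the same set of first $\tau$ LoRAs as $x$, and the same $(\tau+1)$-st LoRA. Put $W_n(x):=\Omega$. Since $T\cap R=\emptyset$, we have $U_1=W_{|T|}(X)$.

By (4), (7) and the independence of $|T|$ and $X$, some $\tau\in[k,2k]$ satisfies
$$\mathbb P\big[|W_\tau(X)|\le v_0\big]\le\mathbb E\,\phi(|W_\tau(X)|)\le\delta.$$
Hence at most $1/v_0$ of the cells $W_\tau$ cover probability at least $1-\delta$.

On each such cell, $S$ lies in a fixed set of at most $2k$ LoRAs. It is determined by its last member $j$ and by the comparisons of these LoRAs with $j$. An arrangement of $m$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}\binom mi\le(1+em/d)^d$ cells of positive volume. Thus, outside a null set, the number of values of $S$ on the cell is at most
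$$2k\,(1+2ek/d)^d\le(1+2ek/d)^{2d}\le(2e\Lambda)^{2d}.$$
Altogether,
$$N_\delta(S)\le n\,(625\Lambda/\delta^2)^{4d}\,(2e\Lambda)^{2d}\le n\,\Lambda^{6d}\,(40/\delta)^{8d}.\qquad∎$$

*Proof of Theorem 1.* Linear images of log-concave vectors are log-concave. Replace $X$ by coordinates of $PX$ in its affine hull, and append independent Gaussian coordinates if necessary. We may then assume that $X$ has a log-concave density $g$ on $\mathbb R^d$.

Let $g_*:=\sup g<\infty$. For integers $j\ge1$, the set $\Omega_j:=\{g\ge e^{-j}g_*\}$ is bounded and convex, and has positive volume. Integrate $\sqrt{g(x)g(x_0)}\le g((x+x_0)/2)$ over $x$ and take the supremum over $x_0$. This gives $\int\sqrt{gg_*}\le2^d$, and therefore
$$\mathbb P[X\notin\Omega_j]\le2^de^{-j/2}.$$
Put $\delta':=\delta/6$ and $m:=\lceil2\ln(2^d/\delta')\rceil\le(12/\delta)^d$. Then $\mathbb P[X\notin\Omega_m]\le\delta'$. By considering the first level set that contains a given point, we also obtain
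$$g\,\mathbf 1_{\Omega_m}\le\sum_{j=1}^me^{1-j}g_*\mathbf 1_{\Omega_j}\le\frac{e^2}{e-1}\,g\le5g.$$
Apply Lemma 3 with $\delta'$ to each of $\Omega_1,\dots,\Omega_m$, and take the union of the resulting families. By the last display, this union misses probability at most $\delta'+5\delta'=\delta$. Its size is at most
$$(12/\delta)^d\cdot n\Lambda^{6d}(240/\delta)^{8d}\le n\Lambda^{6d}(240/\delta)^{9d}.$$

If $\Lambda\ge2$, the second bound on $N_\delta$ follows from the first and from $k\le\Lambda^d$. If $\Lambda<2$, then $\Lambda-1=k\ln(en/k)/d$, and $N_\delta\le e^\beta\le e^{d(\Lambda-1)}\le\Lambda^{2d}$.

For the entropy, let $\mathcal F_j$ attain $N_{2^{-j}}(S)$, and let $G$ be the least $j\ge1$ with $S\in\mathcal F_j$. Then $\mathbb P[G>j]\le2^{-j}$, so $\mathbb EG\le2$ and $H(G)\le2\ln2$. Using $\Lambda^d\ge3$, we conclude that
$$H(S)\le H(G)+\mathbb E\ln|\mathcal F_G|\le\ln(n/k)+Cd\ln\Lambda.\qquad∎$$

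### A.2 Proof of Theorem 2

We combine a one-dimensional construction with a random one.

**Lemma 4** (routing along a line). *If the first coordinate of $X$ has a density, then some router gives every subset probability at most $1/(n-k+1)$.*

*Proof.* Let $t_1<\dots<t_{n-k}$ split the first coordinate into intervals of equal probability. Start with $k$ scores that are identically zero. For $j=1,\dots,n-k$, add a score of slope $j$ that meets the current $k$-th largest score at $t_j$. That current function is continuous and has slopes at most $j-1$. So the new score is strictly below it to the left of $t_j$ and strictly above it to the right. On the successive open intervals, the largest selected index is therefore $k,k+1,\dots,n$. ∎

**Lemma 5** (collisions of a Gaussian router). *Let $d\ge2$. Let $X,X'\in\mathbb R^d\setminus\{0\}$ be i.i.d., and let $\rho$ be the cosine of their angle. Suppose that, for some $L\ge1$,*
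$$\mathbb P[1-\rho^2\le u]\le(Lu)^{(d-1)/2},\qquad0<u\le1.\tag{8}$$
*Let $P$ have i.i.d. centered Gaussian entries, let $b=0$, and put $\kappa:=\mathbb E_P[1/\operatorname{ESS}(S)]$. Then*
$$\kappa\le2\,(1+\beta/d)^{-d/(8L)}.\tag{9}$$
*If $X\sim\mathcal N(0,I_d)$, then (8) holds with $L=1$, and for $0<s<1$,*
$$\kappa\le e^{-\beta(1-s)/(1+s)}+e^{-s^2(d-1)/2}.\tag{10}$$

*Proof.* Gaussian hypercontractivity (O'Donnell, 2014, Ch. 11) states that $\rho$-correlated standard Gaussian vectors $Z,Z'$ satisfy $\mathbb P[Z\in E,Z'\in E]\le\mathbb P[Z\in E]^{2/(1+|\rho|)}$ for every Borel set $E$. Given $X$ and $X'$, the vectors $PX$ and $PX'$ are positive multiples of such a pair. Each top-$k$ set has probability $e^{-\beta}$ by symmetry. Summing over the $e^\beta$ sets gives
$$\kappa=\mathbb P[S(X)=S(X')]\le\mathbb E\exp\Big(-\beta\,\frac{1-|\rho|}{1+|\rho|}\Big).\tag{11}$$
Since $\frac{1-|\rho|}{1+|\rho|}\ge\frac{1-\rho^2}4$, we have $\kappa\le e^{-\beta u/4}+(Lu)^{(d-1)/2}$. Take $y:=\beta/d$ and $u:=1/(L\sqrt{1+y})$. Then (9) follows from $y/\sqrt{1+y}\ge\ln(1+y)$ and $d-1\ge d/2$.

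A spherical cap of angular radius $\psi\le\pi/2$ has area at most that of a hemisphere of radius $\sin\psi$. This gives (8) with $L=1$ whenever the direction of $X'$ is uniform. Splitting (11) at $|\rho|=s$ then gives (10). ∎

*Proof of Theorem 2.* **(a)** Lemma 4 gives a router with
$$\operatorname{ESS}(S)\ge n-k+1\ge\frac nk\cdot\frac{k+1}2\ge\frac32\cdot\frac nk.\tag{12}$$
This settles $d<300$, because then $\Lambda^d\le((k+1)/2)^{900}$.

Let $d\ge300$. Put $a:=\min\{\ln(n/k),d/300\}$ and $n_0:=\lceil ke^a\rceil$. Then $2k\le n_0\le\min\{n,2ke^a\}$, and
$$\ln\binom{n_0}k\ge ka\ge\max\Big\{2a,\frac{d(\Lambda-1)}{300}\Big\}.$$
Apply Lemma 5 to $n_0$ LoRAs and the last $d-1$ coordinates. Inequality (10) with $s=1/7$ gives $\kappa\le2e^{-3a/2}$, and (9) gives $\kappa\le2\Lambda^{-cd}$. Their geometric mean with weights $2/3$ and $1/3$ gives $\kappa\le2e^{-a}\Lambda^{-c_1d}$ for an absolute constant $c_1>0$. Fix a router with distinct rows $p_1,\dots,p_{n_0}$ for which $1/\operatorname{ESS}\le\kappa$.

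Split the first coordinate into $m:=\lfloor n/n_0\rfloor\ge n/(4ke^a)$ intervals of equal probability, with breakpoints $t_1<\dots<t_{m-1}$. Among the functions $g_j(u):=\sum_{i<j}(u-t_i)$, $j\le m$, the $j$-th is strictly largest inside the $j$-th interval. Give LoRA $(j,i)$ the score
$$g_j(x_1)+\eta\,\langle p_i,(x_2,\dots,x_d)\rangle,$$
and give any leftover LoRAs the score $-1$.

For almost every $x$ and all sufficiently small $\eta>0$, the selected LoRAs all belong to the group $j$ determined by $x_1$. Within that group they follow the fixed router. The two choices are independent, so
$$\lim_{\eta\downarrow0}\operatorname{ESS}(S)\ge\frac m\kappa\ge\frac n{8k}\Lambda^{c_1d}.$$
Thus some router has $\operatorname{ESS}(S)\ge\frac n{9k}\Lambda^{c_1d}$. Take the better of this router and the one in (12), and use $\max\{3/2,w/9\}\ge w^{1/7}$.

**(b)** By Lemma 4, some router has $N_{1/2}\ge\max\{2,n/4\}\ge n^{1/3}$. This suffices for $d=1$, since $\Lambda\le n$.

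Let $d\ge2$. After an affine change of variables, $X$ has mean zero and identity covariance. The slicing theorem (Klartag & Lehec, 2025), in its form for log-concave measures, states that such a density is at most $C^d$ everywhere. Let $\widehat X$ be $X$ conditioned on $\|X\|\le2\sqrt d$, an event of probability at least $3/4$. This ball has volume at most $C^d$. For fixed $x\ne0$, the points $x'$ with $1-\rho^2\le u$ fill at most a fraction $u^{(d-1)/2}$ of it. So $\widehat X$ satisfies (8) with an absolute constant $L$.

By (9) and (2), some router has $\operatorname{ESS}(S(\widehat X))\ge\frac12\Lambda^{cd}$. A family that covers probability $1/2$ for $X$ covers probability at least $1/4$ for $\widehat X$. By (1), this router has $N_{1/2}(S(X))\ge\Lambda^{cd}/32$. The better of the two routers therefore satisfies $N_{1/2}^9\ge n\Lambda^{cd}$.

**(c)** Take $s=\varepsilon/2$ in (10).

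**(d)** Write $X=(Y,Z)$ with $Y,Z\in[0,1]^{d/2}$. For a large integer $m$, divide $[0,1]^{d/2}$ into cubes of side $1/m$. For each cube center $w$, use the two scores $2\langle w,y\rangle-\|w\|^2$ and $2\langle w,z\rangle-\|w\|^2$. This gives a $y$-group and a $z$-group, and in each group the nearest center has the highest score. Add $k-2$ LoRAs that are always selected, so that $n=2m^{d/2}+k-2$.

With probability $2^{-d}$, both $Y$ and $Z$ are within $1/(4m)$ of a center in every coordinate. On this event, the best score in each group exceeds the second best by at least $1/(2m^2)$. Conditionally on the event, the two best scores are i.i.d. in $[-d/2,d/2]$. Cover this range by $2dm^2+1$ half-open intervals of length $1/(2m^2)$. The two scores fall in the same interval with conditional probability at least $1/(2dm^2+1)$.

Hence $S$ contains one LoRA from each group with probability at least $2\delta:=2^{-d}/(2dm^2+1)$. Each such subset identifies the cubes of both $Y$ and $Z$, so it has probability at most $m^{-d}$. Therefore $N_\delta\ge\delta m^d\ge c_{k,d}\,n\,\delta^{1-d/4}$. ∎

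### A.3 Proof of Corollary 3

**(a)** Write $H(S)=H(S\mid X_0)+I(X_0;S)$. Given $X_0$, the input is Gaussian, so Theorem 1 bounds the first term. The subset depends only on the projection of $X$ onto the row space of $P$. The capacity formula for the Gaussian channel therefore bounds the second term by $\frac d2\ln(1+\nu^2/\sigma^2)$.

**(b)** The sample $\widetilde S$ can be generated as the top-$k$ set of $PX+b+G$, where $G$ has i.i.d. standard Gumbel entries independent of $X$ (Kool et al., 2019). Given $G$, this is a deterministic router. Hence $I(X;\widetilde S)\le I(X;\widetilde S\mid G)\le H(\widetilde S\mid G)$, and Theorem 1 applies. ∎

### A.4 Proofs of Proposition 4 and Theorem 5

*Proof of Proposition 4.* Let $\mathcal F$ attain $N_\delta(S)$. For each $I\in\mathcal F$, create the expert $\omega\sum_{i\in I}B_iA_i$ with score $\sum_{i\in I}s_i(x)$. List these experts by increasing $\sum_{i\in I}i$. The set $S(x)$ maximizes the total score over all $k$-subsets, and it is the unique maximizer with the smallest index sum. It is therefore selected whenever it belongs to $\mathcal F$.

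For the converse, take $B_iA_i=2^ie_1e_1^\top$, so that distinct subsets have distinct sums. Two distinct linear maps agree only on a null set. Hence, up to a null set, each linear expert can reproduce $F$ for at most one value of $S$. ∎

*Proof of Theorem 5.* **(a)** By (2), $\ln(n/k)\le\beta/2$. Theorem 1 with $d=D$ gives
$$\ln N_{1/4}(S)\le\frac\beta2+CD\ln\Big(1+\frac{2.5\beta}D\Big).$$
This is at most $0.6\beta$ when $D/\beta$ is below a small absolute constant. Apply Proposition 4.

**(b)** *The layer.* We use the existence of lossless expanders (Foucart & Rauhut, 2013, Ch. 13). There are integers $r$ and $m$, with $\ln(en/k)\le r\le C\ln(en/k)$ and $m\le Ckr$, and $r$-element sets $\Gamma_1,\dots,\Gamma_n\subseteq[m]$, such that
$$\Big|\bigcup_{i\in Q}\Gamma_i\Big|\ge\frac34r|Q|\qquad\text{whenever }|Q|\le2k.$$
By counting incidences, at least $r|Q|/2$ elements then lie in exactly one $\Gamma_i$ with $i\in Q$.

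Write $X=(Y,Z)$ with $Z\in\mathbb R^m$. If $D\ge Ck\ln(n/k)$, Theorem 2(c) provides a bias-free router that depends only on $Y$ and has $\operatorname{ESS}(S)\ge\frac12e^{0.995\beta}$.

Let $\omega B_iA_i$ be $\xi_i\in\{\pm1\}$ times the projection onto the coordinates $\Gamma_i$ of $Z$. Let $\Delta_I$ be the $m\times m$ diagonal matrix obtained by summing these maps over $i\in I$. Then $\mathbb E\|F(X)\|^2=\mathbb E\|\Delta_S\|_{\mathrm F}^2$, whose average over independent uniform signs is $kr$. Fix signs with $\mathbb E\|F(X)\|^2\le kr$. By expansion, each $\Delta_I$ is nonzero, and $\Delta_I-\Delta_{I'}$ has at least $r|I\setminus I'|$ diagonal entries equal to $\pm1$.

*Few subsets are close to one matrix.* Let $\alpha\in(0,1)$ be a small absolute constant, and put $h:=\lceil\alpha kr/2\rceil$. For a $D\times D$ matrix $M$, let $\overline M$ be its $m\times m$ block on the coordinates of $Z$. Call $I$ *close* to $M$ if the $h$-th largest singular value of $\Delta_I-\overline M$ is below $1/2$.

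If $I$ and $I'$ are both close to $M$, then by Weyl's inequality at most $2h-2$ singular values of $\Delta_I-\Delta_{I'}$ are at least $1$. Hence $|I\setminus I'|<\alpha k$. The number of subsets close to $M$ is therefore at most
$$\sum_{j\le\alpha k}\binom kj\binom nj\le\Big(\frac e\alpha\Big)^{\alpha k}\Big(\frac{en}{\alpha k}\Big)^{\alpha k}\le e^{0.005\beta}.$$
The last step holds for small $\alpha$ because $\beta\ge k\ln(n/k)\ge k\ln2$. By (1), the probability that $S$ is close to some $M_j$ is at most $\sqrt{2Ne^{-0.99\beta}}\le1/4$.

*Other subsets incur a large error.* Condition on a value of $Y$ for which $S$ is close to no $M_j$. The $Z$-block of $F(X)-M_jX$ equals $(\Delta_S-\overline M_j)Z$ plus a fixed vector. Its projection onto the top $h$ left singular vectors of $\Delta_S-\overline M_j$ has density at most $(2/\sqrt{2\pi})^h$. A ball of radius $\eta\sqrt h$ in $\mathbb R^h$ has volume at most $(\eta\sqrt{2\pi e})^h$. Choose $\eta$ with $2\eta\sqrt e=e^{-2/\alpha}$. Then
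$$\mathbb P\big[\|F(X)-M_jX\|\le\eta\sqrt h\ \big|\ Y\big]\le e^{-2h/\alpha}\le e^{-kr}\le e^{-\beta}.$$
A union bound over $j$ costs at most $1/32$. So with probability at least $1-\frac14-\frac1{32}>\frac12$, every squared error is at least $\eta^2h\ge\frac12\eta^2\alpha\,\mathbb E\|F(X)\|^2$. ∎

### A.5 Proof of Proposition 6

Put $m:=n/k$ and $g:=\lfloor k/a\rfloor\ge k/(2a)$. Assign $g$ groups to each of the first $a$ coordinates, and let the remaining groups make a fixed selection.

Split each of these coordinates into $g(m-1)+1$ intervals of equal probability. Distribute the breakpoints among its groups, $m-1$ to each. A group with breakpoints $t_1<\dots<t_{m-1}$ uses the scores $\sum_{i<j}(u-t_i)$ for $j=1,\dots,m$, where $u$ is its coordinate. Its selection records how many of its breakpoints lie below $u$.

The selected subset thus determines, and is determined by, the interval of each of the $a$ coordinates. It is uniform over $(g(m-1)+1)^a\ge(n/(4a))^a$ values. When $d\ge k$ we have $g=1$, and the number of values is $(n/k)^k$. ∎
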